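# Optimal Multiscale Proximal Methods for Nonlinear Saddle-Point Problems with Clustered Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we show that the acceleration which Krylov methods obtain from gaps in the spectrum holds globally for nonlinear problems. Suppose that the singular values of the Hessian lie, at every point, in clusters $[a_1,b_1],\dots,[a_m,b_m]$. The singular subspaces may vary with the point, and the Hessian need only be continuous. For convex-concave problems and fixed $m$, the optimal number of gradient evaluations per digit of accuracy is of order $\prod_i(b_i/a_i)\prod_i\ln(a_{i+1}/b_i)$, exactly as for bilinear games. For convex minimization, the first product is replaced by its square root. These bounds can be exponentially smaller than those given by the condition number. The logarithmic dependence on the gaps persists without any convexity. In the convex and convex-concave cases, $r$ large outliers cost only a factor polynomial in $r$ and in the logarithm of their size. The main tool is a rigidity property of resolvents inside a spectral gap.

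## 1 Introduction

Let $\mathcal Z=\mathcal X\times\mathcal Y$ be a product of finite dimensional Euclidean spaces. We study the saddle-point problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \mathcal L(x,y)\tag{1}$$
for a $C^2$ function $\mathcal L$, through the equation
$$F(z)=0,\qquad F=(\nabla_x\mathcal L,-\nabla_y\mathcal L).\tag{2}$$
The cost of a method is its number of evaluations of $F$.

For $\mathcal L=f(x)+\langle Ax,y\rangle-g(y)$, Luo [16] derives accelerated primal-dual methods from the spectral analysis of a quadratic game. Their rates are optimal in terms of $\|A\|$, the Lipschitz constants and the convexity parameters. These quantities describe only the two ends of the spectrum.

The motivating example of that paper [16, Appendix C] has more structure. There $A=\epsilon I+A_0$ has one singular value of order at most $\epsilon$ and two of order one. The Chambolle–Pock iteration is extremely slow on it. Yet a polynomial iteration solves every bilinear game whose singular values are of order $\epsilon$ or of order one in $\mathcal O(|\ln\epsilon|)$ steps per digit, in any dimension.

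We ask whether this finer prediction of spectral analysis survives for nonlinear problems. The difficulty is that exploiting a gap requires very long steps. Along such a step the Hessians need not commute or share any invariant subspace.

### 1.1 Literature review

#### 1.1.1 Primal-dual methods

Accelerated rates for bilinear coupling are obtained in [5, 6, 16], among others. Li and Grigas [15] use bounds on the extreme singular values of the coupling matrix. Lee, Ryu and Yun [14] treat the sum of a gradient and a monotone operator. Podlipnova et al. [23] determine the complexity for nonlinear coupling in terms of block Lipschitz constants. All these bounds are polynomial in the relevant condition numbers.

Azizian et al. [4] design methods from the shape of the Jacobian spectrum. For nonlinear games, their upper bounds are local. Without convexity, Abernethy, Lai and Wibisono [1] prove global linear convergence of Hamiltonian descent when the Hessian is nondegenerate and Lipschitz continuous.

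#### 1.1.2 Clustered spectra

For linear systems, the effect of clusters and outliers is classical [3, 7, 18]. Alternating damping steps with a long extrapolation is the idea behind projective integration of stiff equations [8].

In optimization, Oymak [22] analyzes large cyclical step sizes when the two clusters are tied to fixed subspaces. Goujaud et al. [9] obtain optimal cyclical momentum for quadratics, with local guarantees beyond them.

The closest work is by Kelner, Marsden, Sharan, Sidford, Valiant and Yuan [13]. They minimize $\sum_i f_i(P_iz)$, where the $P_i$ project onto unknown, fixed, mutually orthogonal subspaces. Their complexity is the product of the square roots of the condition numbers of the $f_i$, and they prove a matching lower bound, both up to polylogarithmic factors. Their analysis relies on the components not interacting.

### 1.2 Main contribution

Let $\kappa_i=b_i/a_i$ denote the widths of the clusters and $\gamma_i=a_{i+1}/b_i$ those of the gaps. The condition number is then $\kappa=\prod_i\kappa_i\prod_i\gamma_i$.

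| Problem | Structure used | Evaluations per digit | Reference |
|---|---|---|---|
| convex / convex-concave | ends of the spectrum | $\mathcal O(\sqrt\kappa)$ / $\mathcal O(\kappa)$ | classical |
| convex | fixed orthogonal decomposition | $\prod\sqrt{\kappa_i}\cdot\operatorname{polylog}\kappa$ | [13] |
| convex | pointwise spectrum | $\Theta(\prod\sqrt{\kappa_i}\prod\ln\gamma_i)$ | this work |
| convex-concave | pointwise spectrum | $\Theta(\prod\kappa_i\prod\ln\gamma_i)$ | this work |
| no convexity (stationary point) | pointwise spectrum | $\mathcal O(\prod\kappa_i^2\ln^2\kappa_i\prod\ln\gamma_i)$ | this work |

*Table 1. Global complexity for a fixed number of clusters.*

Our contributions are the following.

(i) We prove the upper bounds in Table 1 (Theorem 6.1). They hold from every starting point and do not depend on the dimension or on a modulus of continuity of the Hessian. The convex-concave bound holds for all monotone operators. The lowest cluster may also reach zero, which gives optimal sublinear rates (Corollary 6.2).

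(ii) In the convex and convex-concave cases, quadratic problems give matching lower bounds, including all logarithms (Theorem 3.1). So nonlinear problems with $m$ clusters are no harder than linear ones, up to a factor depending only on $m$.

(iii) For monotone operators, $r$ singular values may exceed $b_m$, up to a bound $L$, in directions that vary with the point. This costs a factor polynomial in $r\ln(L/b_m)$ (Theorem 7.1).

(iv) The gap must be present at every point. If the Hessian has spectrum in $\{1,\kappa\}$ only almost everywhere, then $\Omega(\sqrt\kappa)$ evaluations are necessary (Proposition B.1). For $C^2$ functions with spectrum in $[1,2]\cup[\kappa,2\kappa]$, $\mathcal O(\ln\kappa)$ evaluations suffice.

### 1.3 Organization

Section 2 fixes the setting, and Section 3 treats quadratic problems. Section 4 proves the rigidity estimates. Section 5 uses them to cross one gap or one cluster, and Section 6 assembles the method. Section 7 deals with outliers, and Section 8 concludes.

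## 2 Preliminaries

### 2.1 Notations and assumptions

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letter $C$ and the symbol $\mathcal O$ refer to absolute constants. Let
$$S=\bigcup_{i=1}^m[a_i,b_i],\qquad a_1>0,\qquad \kappa_i=\frac{b_i}{a_i}\ge2,\qquad\gamma_i=\frac{a_{i+1}}{b_i}\ge2 .$$

**Assumption 1.** The map $F:\mathcal Z\to\mathcal Z$ is $C^1$ and falls in one of three cases:

- **(C)** $F$ is the gradient of a convex function;
- **(M)** $F$ is monotone;
- **(G)** $F$ is the gradient of an arbitrary function.

**Assumption 2.** For every $z$, all singular values of $DF(z)$ lie in $S$.

Convex-concave problems (1) belong to case (M). For an arbitrary $\mathcal L$, we replace $F$ by $\nabla\mathcal L$, which belongs to case (G). This changes neither the zeros nor the singular values.

Put $\chi(\kappa)=\sqrt\kappa$, $\kappa$ and $\kappa^2\ln^2\kappa$ in cases (C), (M) and (G), respectively, and define
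$$\Lambda=\prod_{i=1}^m\chi(\kappa_i)\prod_{i=1}^{m-1}\ln\gamma_i .$$

We pass from pointwise to global information by Hadamard's theorem.

**Lemma 2.1** ([21, Theorem 5.3.10]). *Let $\Psi:\mathcal Z\to\mathcal Z$ be $C^1$, and suppose that all singular values of $D\Psi(z)$ are at least $\nu>0$ for every $z$. Then $\Psi$ is a diffeomorphism of $\mathcal Z$. Consequently $|\Psi(z)-\Psi(z')|\ge\nu|z-z'|$.*

In particular, $F$ has a unique zero $z^*$.

### 2.2 Shifted equations

We abbreviate $z\mapsto F(z)+tz$ to $F+t$. A shift $t>0$ is *admissible* if all singular values of $DF(z)+tI$ are at least $t/2$ for every $z$. In cases (C) and (M), every shift is admissible. In case (G), $t$ is admissible whenever $(t/2,2t)$ does not meet $S$.

For admissible $t$, the resolvent $J_t=(I+F/t)^{-1}$ is $C^1$, and
$$DJ_t(u)=t\,\big(DF(J_tu)+tI\big)^{-1}.$$

**Definition 2.2.** Let $t$ be admissible. A *$t$-solver of cost $n$* takes a vector $w$ and a starting point $z^0$, evaluates $F$ at most $n$ times, and returns $z$ with
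$$|F(z)+tz-w|\le\tfrac t4|z^0-\bar z|,\qquad\text{where }\bar z=(F+t)^{-1}w .$$

By Lemma 2.1, one call halves the distance to $\bar z$. Hence $\ell\ge1$ consecutive calls give
$$|z-\bar z|\le2^{-\ell}|z^0-\bar z|,\qquad|F(z)+tz-w|\le2^{-\ell-1}t\,|z^0-\bar z| .\tag{3}$$

We will build solvers for smaller and smaller shifts. Given admissible shifts $\tau<\sigma$ and a vector $w$, we use the notation
$$\bar z=(F+\tau)^{-1}w,\qquad T(u)=(F+\sigma)^{-1}\big(w+(\sigma-\tau)u\big),\qquad d(u)=u-T(u).\tag{4}$$
Thus $T$ is a proximal step for the equation $F(z)+\tau z=w$. It fixes $\bar z$, and a $\sigma$-solver evaluates it approximately.

## 3 Spectral Analysis of Quadratic Problems

We first determine what can be hoped for. The argument is the usual potential theory for polynomial iterations [7, 19].

**Theorem 3.1.** *Consider case (C) or (M), and any deterministic method that starts at $0$ and evaluates $F$ at most $N$ times. There is an instance satisfying Assumptions 1 and 2, with $|z^*|=1$, on which the output obeys*
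$$|z-z^*|\ge\exp\big(-9^m(2N+2)/\Lambda\big).$$
*The instance is a convex quadratic in case (C) and a bilinear game in case (M).*

*Proof.* For a compact set $K\subset\mathbb R\setminus\{0\}$, let $E_n(K)$ be the minimum of $\max_K|p|$ over real polynomials of degree at most $n$ with $p(0)=1$. By Lemma A.1, $N$ products with a symmetric matrix $A$ with spectrum in $K$ cannot guarantee a relative error below $E_{2N+2}(K)$ for the system $Ax=c$.

In case (C), take $F(z)=Az-c$ and $K=S$. In case (M), take $\mathcal L=\langle Ax-c,y\rangle$ and $K=S\cup(-S)$, so that one evaluation amounts to two products. It suffices to bound $E_{2N+2}(S)$ and $E_{4N+2}(S\cup(-S))$.

Let $p$ have degree at most $n$, with $p(0)=1$. The function $u=\ln^+(|p|/\max_S|p|)$ is subharmonic on $\mathbb C$ and vanishes on $S$. Put $U(\rho)=\max_{|\lambda|\le\rho}u(\lambda)$.

*Gaps.* The Green function of $[b_i/2,b_i]\subset S$ with pole at infinity is
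$$g(\lambda)=\ln\big|\zeta+\sqrt{\zeta^2-1}\big|,\qquad\zeta=4\lambda/b_i-3 .$$
It satisfies $\ln|\zeta|\le g\le\ln(2|\zeta|+1)$. Hence $g\le3$ for $|\lambda|\le b_i$, and $g\ge\ln\gamma_i$ for $|\lambda|=a_{i+1}$. The maximum principle gives
$$U(b_i)\le\frac3{\ln\gamma_i}\,U(a_{i+1})\quad(i<m),\qquad U(b_m)\le3n .$$

*Clusters.* Consider the disc $|\lambda-a_i|<b_i-a_i$, slit along $[a_i,b_i)$. Set $\xi=\sqrt{(a_i-\lambda)/(b_i-a_i)}$. The harmonic function $\frac4\pi\operatorname{Re}\arctan\xi$ equals $0$ on the slit and $1$ on the circle, and it is at most $\frac4\pi|\xi|$.

Therefore $u\le\frac4\pi|\xi|\,U(b_i)$ in the disc. The same bound is trivial at the other points with $|\lambda|\le b_i$, where $|\xi|\ge1$. For $|\lambda|\le a_i$ we have $|\xi|\le2/\sqrt{\kappa_i}$, so
$$U(a_i)\le\frac3{\sqrt{\kappa_i}}\,U(b_i).$$

Multiplying these estimates and using $u(0)\le U(a_1)$, we obtain
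$$-\ln E_n(S)\le\frac{9^mn}{\prod_i\sqrt{\kappa_i}\prod_i\ln\gamma_i}.\tag{5}$$
This settles case (C). Taking even parts of polynomials gives $E_{2n}(S\cup(-S))\ge E_n(\{\lambda^2:\lambda\in S\})$. Applying (5) to the squared set settles case (M). ∎

## 4 Rigidity of Resolvents inside a Gap

Throughout this section, Assumption 1 holds and no $DF(z)$ has a singular value in an interval $(b,a)$. For $2b\le t\le a/2$, put
$$\eta(t)=2\sqrt{b/t}+2t/a .$$

### 4.1 From pointwise to three-point estimates

**Lemma 4.1.** *For every $u$, the matrix $DJ_t(u)$ is within $\eta(t)$ of an orthogonal projection.*

*Proof.* Let $H=DF(J_tu)$ and $Q=t(H+tI)^{-1}$. Let $P$ project onto the span of the right singular vectors of $H$ with singular values at most $b$. If $H$ is symmetric, diagonalization gives $\|Q-P\|\le\max\{2b/t,2t/a\}$.

Now let $H$ be monotone. Then $Q$, $I-Q$ and $R=2Q-I$ have norm at most one. From $(I-Q)P=(H+tI)^{-1}HP$ and $HQ=t(I-Q)$ we get
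$$\|QP-P\|\le b/t,\qquad\|(I-P)Q\|\le\|HQ\|/a\le t/a .$$
For a unit vector $\xi$ in the range of $P$, the first bound gives $\langle R^\top\xi,\xi\rangle\ge1-2b/t$. Since $|R^\top\xi|\le1$, it follows that $|(I-P)R^\top\xi|^2\le4b/t$. Thus $\|PQ(I-P)\|\le\sqrt{b/t}$. The claim follows from
$$Q-P=(QP-P)+PQ(I-P)+(I-P)Q(I-P).\qquad∎$$

The projection depends on the point. The next lemma shows that a single projection describes the resolvent on any triangle, whatever its size. It is a dimension-free statement in the spirit of John's theory of near-isometries [12].

**Lemma 4.2.** *Let $J:\mathcal Z\to\mathcal Z$ be $C^1$, with every $DJ(u)$ within $\eta\le1/4$ of an orthogonal projection. For any $u,h_1,h_2$ there is an orthogonal projection $P$ such that*
$$|J(u+h_i)-J(u)-Ph_i|\le5\sqrt\eta\,\max\{|h_1|,|h_2|\},\qquad i=1,2 .$$

*Proof.* Put $\rho=\max\{|h_1|,|h_2|\}$ and $R(h)=2\big(J(u+h)-J(u)\big)-h$. Each $DR(h)$ is within $2\eta$ of an orthogonal matrix. By Lemma 2.1,
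$$(1-2\eta)|h-h'|\le|R(h)-R(h')|\le(1+2\eta)|h-h'| .\tag{6}$$

Fix $v$ with $|v|\le\rho$ and let $\Delta=R(v+h_1)-R(v)$. This vector is the mean of $DR(v+sh_1)h_1$ over $s\in[0,1]$. Hence
$$\int_0^1|DR(v+sh_1)h_1-\Delta|^2\,ds\le\big((1+2\eta)^2-(1-2\eta)^2\big)|h_1|^2\le8\eta\rho^2 .$$

Next consider the quadrilateral with vertices $R(0),R(h_1),R(v+h_1),R(v)$. By Euler's identity, $|\Delta-R(h_1)|^2$ equals the sum of its squared sides minus the sum of its squared diagonals. So (6) and the parallelogram law give
$$|\Delta-R(h_1)|^2\le16\eta\big(|h_1|^2+|v|^2\big)\le32\eta\rho^2 .$$

Take $v=s'h_2$ and combine the last two displays. The mean of $|DR(sh_1+s'h_2)h_1-R(h_1)|^2$ over $(s,s')\in[0,1]^2$ is at most $40\eta\rho^2$. The same holds for the direction $h_2$. There is therefore one point $h$ with
$$|DR(h)h_i-R(h_i)|\le\sqrt{80\eta}\,\rho\qquad\text{for both }i=1,2 .$$
Choose $P$ within $\eta$ of $DJ(u+h)$. The error in the statement is then at most $(\sqrt{20\eta}+\eta)\rho\le5\sqrt\eta\,\rho$. ∎

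### 4.2 Extrapolation across the gap

The following estimate is the core of the paper. It says that the second of two proximal steps is a known multiple of the error, up to a small fraction of the first step.

**Theorem 4.3.** *Let $\delta=2^{-14}$ and let $M$ be a sufficiently large absolute constant. Suppose that $\tau$ and $\sigma$ are powers of two with*
$$Mb\le\tau,\qquad M\tau\le\sigma\le a/M .\tag{7}$$
*With the notation (4) and $\theta=\tau/\sigma$, every $u$ satisfies*
$$\big|d(Tu)-\theta(u-\bar z)\big|\le\delta\,|d(u)| .\tag{8}$$

*Proof.* Write $\theta=2^{-K}$. For $0\le j\le K$, put $t_j=2^{-j}\sigma$ and $\varepsilon_j=5\sqrt{\eta(t_j)}$. Summing two geometric series gives
$$\sum_j\varepsilon_j\le CM^{-1/4}.\tag{9}$$
This bound does not depend on the length of the gap. We may assume that every $\varepsilon_j\le1/8$.

Let $c=w-\tau u$. Define $D_j$ by $F(u-D_j)-t_jD_j=c$, and set $g_j=t_jD_j$. Then
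$$g_0=\sigma d(u),\qquad g_K=\tau(u-\bar z).$$
We show that $q_j=2g_{j+1}-g_j=t_j(D_{j+1}-D_j)$ is almost independent of $j$.

*Step 1: one scale.* Let $j\le K-2$, $t=t_j$ and $v=u+c/t$. Directly from the definitions,
$$J_t(v)=u-D_j,\qquad J_t(v-\tfrac12D_{j+1})=u-D_{j+1},\qquad J_t(v-\tfrac34D_{j+2})=u-D_{j+2}.$$
Lemmas 4.1 and 4.2 provide a projection $P$ with
$$D_j-D_{j+1}=-\tfrac12PD_{j+1}+e_1,\qquad D_j-D_{j+2}=-\tfrac34PD_{j+2}+e_2,$$
where $|e_i|\le\varepsilon_j\rho$ and $\rho=\max\{|D_{j+1}|,|D_{j+2}|\}$. Solving these equations gives
$$D_{j+1}=(I+P)(D_j-e_1),\qquad D_{j+2}=(I+3P)(D_j-e_2).$$
Thus $\rho\le4(|D_j|+\rho/8)$, so $\rho\le8|D_j|$. Since $(I+3P)-3(I+P)+2I=0$, we find
$$|q_{j+1}-q_j|=\tfrac t2\,|D_{j+2}-3D_{j+1}+2D_j|\le5t\varepsilon_j\rho\le40\varepsilon_j|g_j| .\tag{10}$$

*Step 2: the top scale.* Take $v=u+c/\sigma$, and note that $T(Tu)=J_\sigma(v-(1-\theta)D_0)$. Apply Lemma 4.2 at $v$ with $h_1=-D_1/2$ and $h_2=-(1-\theta)D_0$. For some projection $P$,
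$$D_1=(I+P)(D_0-e_1),\qquad d(Tu)=(1-\theta)PD_0-e_2 .$$
As in Step 1, $\max\{|D_0|,|D_1|\}\le4|D_0|$, so $|e_i|\le4\varepsilon_0|D_0|$. Because $q_0=\sigma\big(PD_0-(I+P)e_1\big)$, we get
$$|q_0|\le2|g_0|,\qquad|\sigma d(Tu)-q_0|\le(\theta+12\varepsilon_0)|g_0| .\tag{11}$$

*Step 3: summation.* We have $g_{j+1}=(g_j+q_j)/2$. By (10), the quantity $\max\{|g_j|,|q_j|\}$ grows by a factor of at most $1+40\varepsilon_j$ at step $j$. By (9) and (11), it stays below $C|g_0|$. Summing (10) now gives $|q_j-q_0|\le CM^{-1/4}|g_0|$ for all $j<K$. Since
$$g_K=2^{-K}g_0+\sum_{j<K}2^{j-K}q_j\qquad\text{and}\qquad2^{-K}\le1/M,$$
we obtain $|g_K-q_0|\le CM^{-1/4}|g_0|$. Together with (11), this yields $|\sigma d(Tu)-g_K|\le CM^{-1/4}|g_0|$. Divide by $\sigma$ and take $M$ large. ∎

From now on, $M\ge2^{10}$ is fixed so that Theorem 4.3 holds.

## 5 Lowering the Shift

### 5.1 Crossing a gap

Let $\tau,\sigma$ be as in Theorem 4.3, with $\theta=\tau/\sigma=2^{-K}$. Let $\widetilde T(u)$ be the result of 14 calls of a $\sigma$-solver for the equation defining $T(u)$, started at $u$.

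> **Algorithm 1** (a $\tau$-solver from a $\sigma$-solver across a gap)
>
> *Input:* $w$ and $z^0$.
>
> 1. Set $u_0=z^0$ and $u_{k+1}=\widetilde T(u_k)$ for $k=0,\dots,K+1$.
> 2. Extrapolate: $u_0'=u_K-(u_{K+1}-u_{K+2})/\theta$.
> 3. Set $u'_{k+1}=\widetilde T(u'_k)$ for $k=0,\dots,K$, and return $u'_{K+1}$.

**Lemma 5.1.** *If the $\sigma$-solver has cost $n$, then Algorithm 1 is a $\tau$-solver of cost $\mathcal O(n\ln(\sigma/\tau))$.*

*Proof.* Put $d_k=d(u_k)$, $r_k=|u_k-\bar z|$ and $R=r_0$. By Lemma 4.1, the map $d$ is 2-Lipschitz. It vanishes at $\bar z$, so $|d_0|\le2R$. By (3), $|u_{k+1}-Tu_k|\le\delta|d_k|$. Hence (8) gives
$$|d_{k+1}-\theta(u_k-\bar z)|\le3\delta|d_k|,\qquad r_{k+1}\le r_k+2|d_k| .\tag{12}$$

It follows that $W_k=r_k+4|d_k|$ satisfies $W_{k+1}\le(1+4\theta)W_k$ and $W_0\le9R$. Since $K\ge10$, we get $r_k\le10R$ for $k\le K+2$. Then (12) gives $|d_{k+1}|\le10\theta R+|d_k|/2$, and therefore
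$$|d_K|,\ |d_{K+1}|\le22\theta R .$$

This has two consequences. First, by (12),
$$\theta|u_0'-\bar z|\le|\theta(u_K-\bar z)-d_{K+1}|+|Tu_{K+1}-u_{K+2}|\le88\delta\theta R .$$
Second, the residual bound in (3) gives
$$|F(u_{K+1})+\tau u_{K+1}-w|\le\delta\sigma|d_K|+\sigma|u_{K+1}-u_K|\le2\sigma|d_K|\le44\tau R .$$
Apply the second estimate to the run started at $u_0'$, for which $R$ is replaced by $88\delta R$. The output has residual at most $44\cdot88\,\delta\tau R\le\tau R/4$. ∎

### 5.2 Crossing a cluster: the monotone cases

This step combines known tools: relative-error proximal methods [17, 24] and accumulated regularization [2]. It does not use Assumption 2.

**Lemma 5.2.** *In case (C) or (M), let $\tau<\sigma$ be powers of two. A $\sigma$-solver of cost $n$ yields a $\tau$-solver of cost $\mathcal O(n\chi(\sigma/\tau))$.*

*Proof.* *Step 1: halving the distance.* Let $G=F+\mu-w$ with $0<\mu\le\sigma/2$. Let $\hat z$ be its zero, and put $\lambda=\sigma-\mu$. Given $u$, three calls of the $\sigma$-solver started at $u$ produce, by (3), a point $z$ with
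$$|G(z)+\lambda(z-u)|\le\tfrac\lambda2|z-u| .\tag{13}$$

In case (M), put $u^+=u-G(z)/\lambda$. Strong monotonicity and (13) give
$$\begin{aligned}|u^+-\hat z|^2-|u-\hat z|^2&=|u^+-z|^2-|u-z|^2-\tfrac2\lambda\langle G(z),z-\hat z\rangle\\&\le-\tfrac34|u-z|^2-\tfrac{2\mu}\lambda|z-\hat z|^2\ \le\ -\tfrac{3\mu}{8\lambda}|u-\hat z|^2 .\end{aligned}$$

In case (C), write $G=\nabla h$. Put $A_k=k(k+1)/(4\lambda)$ and $s_k=A_{k+1}-A_k$, so that $\lambda s_k^2\le A_{k+1}$. Starting from $v_0=z_0$, set
$$u_k=\frac{A_kz_k+s_kv_k}{A_{k+1}},\qquad v_{k+1}=v_k-s_kG(z_{k+1}),$$
where $z_{k+1}$ satisfies (13) with $u=u_k$. Squaring (13) gives $\langle G(z_{k+1}),z_{k+1}-u_k\rangle\le-|G(z_{k+1})|^2/(2\lambda)$. By convexity, the Lyapunov function $\mathcal E_k=A_k(h(z_k)-h(\hat z))+\frac12|v_k-\hat z|^2$ satisfies
$$\mathcal E_{k+1}-\mathcal E_k\le A_{k+1}\langle G(z_{k+1}),z_{k+1}-u_k\rangle+\tfrac12s_k^2|G(z_{k+1})|^2\le0 .$$
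Thus $|z_k-\hat z|^2\le4\lambda|z_0-\hat z|^2/(\mu k^2)$.

In both cases, $\mathcal O(\chi(\sigma/\mu))$ calls halve the distance to $\hat z$.

*Step 2: reducing the residual.* Write $\sigma=2^K\tau$. Put $R=|z^0-\bar z|$ and $\rho_j=4^{-j}R/16$. Start with $G_0=F+\tau-w$. For $j=0,\dots,K-1$, use Step 1 to find a point $y_j$ within $\rho_j$ of the zero $\hat z_j$ of $G_j$, and set
$$G_{j+1}(z)=G_j(z)+2^j\tau(z-y_j).$$
The operator $G_j$ has shift $2^j\tau$.

The point $\hat z_{j+1}$ is a resolvent of $G_j$ at $y_j$, so $|\hat z_{j+1}-y_j|\le|\hat z_j-y_j|\le\rho_j$. Each stage therefore needs at most four halvings. The costs form a geometric series with sum $\mathcal O(n\chi(\sigma/\tau))$.

One more call of the $\sigma$-solver, started at $y_{K-1}$, gives $y_K$ with $|G_K(y_K)|\le\sigma\rho_K$. Then also $|y_K-\hat z_K|\le\rho_K$. We have $|y_{j+1}-y_j|\le\rho_{j+1}+\rho_j$, so $|y_K-y_j|\le2\rho_j$. Finally,
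$$|G_0(y_K)|\le|G_K(y_K)|+\sum_{j<K}2^j\tau|y_K-y_j|\le2\tau\sum_{j\le K}2^j\rho_j\le\tau R/4 .\qquad∎$$

### 5.3 Crossing a cluster without convexity

Descent on $|F|^2$, as in [1], needs a Lipschitz Hessian. We use instead a merit function similar to the D-gap function [25].

**Lemma 5.3.** *In case (G), let $2\tau\le\sigma$, and suppose that no $DF(z)$ has a singular value in $(\tau/3,3\tau)\cup(\sigma/3,3\sigma)$. A $\sigma$-solver of cost $n$ yields a $\tau$-solver of cost $\mathcal O(n\chi(\sigma/\tau))$.*

*Proof.* The Jacobian of $d$ has the form $(H+\tau I)(H+\sigma I)^{-1}$, where $H$ is a Jacobian of $F$. Every eigenvalue $h$ of $H$ satisfies $|h+t|\ge(|h|+t)/2$ for $t\in\{\tau,\sigma\}$. So the Jacobian of $d$ is symmetric, with singular values in $[\nu,2]$, where $\nu=\tau/(2\sigma)$. Hence $d=\nabla\psi$ for some function $\psi$. Also, $T$ is 2-Lipschitz.

*The merit function.* Define
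$$\Phi(u)=\max_g\big\{\psi(u+g)-\psi(u)-2|g|^2\big\}.$$
The maximand is strongly concave. Its maximizer $g=g(u)$ solves $4g=d(u+g)$. So $g$ is 1-Lipschitz in $u$, and $2|g|\le|d(u)|\le6|g|$. The quadratic bounds for $\psi$ give
$$|d(u)|^2/12\le\Phi(u)\le|d(u)|^2/4 .$$
The gradient $\nabla\Phi(u)=d(u+g)-d(u)=4g-d(u)$ is 6-Lipschitz. By Lemma 2.1,
$$|\nabla\Phi(u)|\ge\nu|g|\ge\nu|d(u)|/6 .$$
Therefore any $p$ with $|p-\nabla\Phi(u)|\le\nu|d(u)|/12$ satisfies
$$\Phi(u-p/6)\le\Phi(u)-\tfrac1{16}|\nabla\Phi(u)|^2\le(1-\nu^2/144)\,\Phi(u).\tag{14}$$

*Computing $p$.* The point $u-3g=T(u+g)$ is the fixed point of $z\mapsto T((4u-z)/3)$, which is a $\frac23$-contraction. Iterate this map from $z=u$, evaluating it by four solver calls started at the current $z$. Each iteration multiplies the error by at most $\frac23+\frac1{16}\cdot\frac53<\frac45$. The initial error is at most $2|d(u)|$.

Together with (3), this shows that $\mathcal O(\ln(1/\nu))$ calls determine both $g$ and $d(u)$ within $\nu|d(u)|/60$. This gives a suitable $p$.

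*Conclusion.* Let $R=|z^0-\bar z|$, so that $|d(z^0)|\le2R$. By (14), $\mathcal O(\nu^{-2}\ln(1/\nu))$ steps lead from $z^0$ to a point $u$ with $|d(u)|\le\nu R/4$. One last solver call for $T(u)$, started at $u$, returns $z$ with
$$|F(z)+\tau z-w|\le\tfrac\sigma4|d(u)|+\sigma|z-u|\le2\sigma|d(u)|\le\tau R/4 .\qquad∎$$

## 6 The Overall Algorithm and Iteration Complexity

First merge any two neighbouring clusters with $\gamma_i<4M^3$. Each merge multiplies $\Lambda$ by at most an absolute constant.

Let $\alpha_i$ be the largest power of two not exceeding $a_i/M$. Let $\beta_i$ be the smallest power of two not below $Mb_i$. Then
$$\beta_i/\alpha_i\le4M^2\kappa_i,\qquad M\le\alpha_{i+1}/\beta_i\le\gamma_i .\tag{15}$$

> **Algorithm 2** (multiscale proximal method)
>
> 1. Define the $\beta_m$-solver by $z=(w-F(z^0))/\beta_m$.
> 2. For $i=m,\dots,1$:
>    - build an $\alpha_i$-solver from the $\beta_i$-solver by Lemma 5.2 or 5.3;
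>    - if $i>1$, build a $\beta_{i-1}$-solver from the $\alpha_i$-solver by Algorithm 1.
> 3. For $k=0,1,\dots$, obtain $z_{k+1}$ by two calls of the $\alpha_1$-solver with $w=\alpha_1z_k$, started at $z_k$.

**Theorem 6.1.** *Under Assumptions 1 and 2, for every $z_0$ and $0<\epsilon\le1/2$, Algorithm 2 finds $z$ with $|z-z^*|\le\epsilon|z_0-z^*|$ using at most*
$$C^m\prod_{i=1}^m\chi(\kappa_i)\prod_{i=1}^{m-1}\ln\gamma_i\cdot|\ln\epsilon|$$
*evaluations of $F$. In cases (C) and (M), this is optimal among deterministic methods up to a factor depending only on $m$.*

*Proof.* Consider line 1, with $\bar z=(F+\beta_m)^{-1}w$. Since $F$ is $b_m$-Lipschitz, $|z-\bar z|\le|z^0-\bar z|/M$. The residual is
$$|F(z)-F(z^0)|\le2b_m|z^0-\bar z|\le\beta_m|z^0-\bar z|/4 .$$
So line 1 defines a solver of cost one.

The pair $(\tau,\sigma)=(\alpha_i,\beta_i)$ satisfies the hypotheses of Lemma 5.2 or 5.3. The pair $(\tau,\sigma)=(\beta_{i-1},\alpha_i)$ satisfies (7) for the gap $(b_{i-1},a_i)$. By (15) and Lemmas 5.1–5.3, the $\alpha_1$-solver has cost at most $C^m\Lambda$.

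In line 3, let $\bar z$ be the exact solution. By Lemma 2.1,
$$a_1|\bar z-z^*|\le|F(\bar z)|=\alpha_1|\bar z-z_k| ,$$
so $|\bar z-z^*|\le|z_k-z^*|/(M-1)$. Also $|z_{k+1}-\bar z|\le|z_k-\bar z|/4$. Hence $|z_{k+1}-z^*|\le|z_k-z^*|/2$, which proves the upper bound.

By Theorem 3.1, every deterministic method needs $2N+2\ge9^{-m}\Lambda|\ln\epsilon|$. Since also $N\ge1$, optimality follows. ∎

Algorithm 2 forms only linear combinations whose coefficients are determined by $S$. It stores $\mathcal O(m)$ vectors and never estimates a subspace.

**Corollary 6.2.** *In case (C) or (M), allow $a_1=0$ in Assumption 2, and suppose that $F$ has a zero $z^*$ with $|z_0-z^*|\le R$. For $0<\epsilon\le b_1R/4$, a point with $|F(z)|\le\epsilon$ can be found with*
$$C^m\,\chi\!\Big(\frac{b_1R}\epsilon\Big)\prod_{i=2}^m\chi(\kappa_i)\prod_{i=1}^{m-1}\ln\gamma_i$$
*evaluations. This is optimal among deterministic methods up to a factor depending only on $m$.*

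*Proof.* Let $\tau$ be the largest power of two not exceeding $\epsilon/(2R)$. Use $\tau$ in place of $\alpha_1$ in line 2, and call the $\tau$-solver once from $z_0$ with $w=\tau z_0$. By monotonicity, $|\bar z-z_0|\le R$. So the output satisfies $|z-z_0|\le3R/2$, and
$$|F(z)|\le\tau R/4+3\tau R/2\le\epsilon .$$
For optimality, apply Theorem 3.1 with $a_1=2\epsilon/R$, rescaled so that $|z^*|=R$. On those instances, $|F(z)|\le\epsilon$ implies $|z-z^*|\le R/2$. ∎

**Remark 6.3.** Here are three examples. In the first two, $\ell\ge2\mu$ and $s\ge4\ell$, and Assumption 2 follows from Weyl's inequality.

(a) Let $\mathcal L=\mathcal L_0(x,y)+\langle Ax,y\rangle$, where $\mathcal L_0$ is $C^2$, $\ell$-smooth and $\mu$-strongly convex-concave. Suppose that the nonzero singular values of $A$ are at least $s$. Then we may take $S=[\mu,\ell]\cup[s/2,2\|A\|]$. The usual factor $\|A\|/\mu$ is replaced by
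$$\frac\ell\mu\cdot\frac{\|A\|}s\cdot\ln\frac s\ell .$$

(b) The stiff part may be nonlinear and need not be accessible separately. Let $F(z)=F_0(z)+B^\top F_1(Bz)$ with $C^1$ maps $F_0,F_1$. Suppose that $F_0$ is $\mu$-strongly monotone and $\ell$-Lipschitz, and that $F_1$ is 1-strongly monotone and 2-Lipschitz. If the nonzero eigenvalues of $B^\top B$ lie in $[s,2s]$, the cost per digit is $\mathcal O((\ell/\mu)\ln(s/\ell))$.

(c) The slow directions need not stay near any fixed subspace. In $\mathbb R^2$, let $D=\frac32\operatorname{diag}(a_1,a_2)$, and let $O(z)$ be the rotation by the angle $c\ln(1+|z|^2)$. For small $c>0$, the gradient of $\frac12\langle DO(z)z,O(z)z\rangle$ satisfies Assumption 2. The slow eigenvector of its Hessian takes every direction.

## 7 Outliers

We now allow a few large singular values, with no gap below them and no restriction on their directions.

**Theorem 7.1.** *Consider case (C) or (M). Let $r\ge1$ and $L\ge2b_m$. Suppose that, for every $z$, the singular values of $DF(z)$ lie in $S$, except for at most $r$ of them, which lie in $(b_m,L]$. Then the accuracy of Theorem 6.1 can be reached with*
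$$C^m\big(r\ln(L/b_m)\big)^6\,\Lambda\,|\ln\epsilon|$$
*evaluations.*

The proof replaces line 1 of Algorithm 2 by a Galerkin method. Its analysis is a nonlinear counterpart of the determinant bound for GMRES [18].

**Lemma 7.2.** *Let $F$ be monotone and $C^1$, with $\|DF\|\le L$. Suppose that at each point at most $r$ singular values exceed $b$, where $b\le L/2$. Put $k=\lceil r\log_2(L/b)\rceil+5$. For every $\sigma\ge(128k)^2b$, there is a $\sigma$-solver of cost $\mathcal O(k^4)$.*

*Proof.* Dividing the equation by $\sigma$, we may assume that $\sigma=1$ and $\sqrt b\le1/(128k)$. Let $G=F+1-w$. We have $|G(z^0)|\le(1+L)|z^0-\bar z|$ and $\ln(2+L)=\mathcal O(k)$. So it suffices to halve $|G|$ with $\mathcal O(k^3)$ evaluations. After a translation and a dilation, the current point is $z_0=0$ and $|G(0)|=1$.

*The procedure.* Let $V_1=\operatorname{span}\{G(0)\}$, and let $P_j$ project onto $V_j$. For $j=1,\dots,k$, find $z_j\in V_j$ with $|P_jG(z_j)|\le1/4$. Stop if $|G(z_j)|\le1/2$. Otherwise, set $V_{j+1}=V_j+\operatorname{span}\{G(z_j)\}$.

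To find $z_j$, note that $P_jG$ is 1-strongly monotone and $(1+L)$-Lipschitz on $V_j$. Its zero $\tilde z$ satisfies $|\tilde z|\le1$. Run the center-of-gravity method in $V_j$, starting from the ball of radius 2. If $e=P_jG(c)$ has norm greater than $1/4$ at the current center $c$, then
$$\langle e,c-\tilde z\rangle\ge|c-\tilde z|^2\ge|e|^2/(1+L)^2 .$$
So the cut $\langle e,z-c\rangle\le0$ retains the ball of radius $1/(4(1+L)^2)$ around $\tilde z$. A cut through the center of gravity removes at least a third of the volume [10]. Hence $z_j$ is found after $\mathcal O(k\ln(2+L))=\mathcal O(k^2)$ evaluations.

*Consequences of not stopping.* Suppose that $\rho_j=|G(z_j)|>1/2$ for all $j\le k$. Then $\operatorname{dist}(G(z_j),V_j)\ge\rho_j/2$ for $j\ge1$, so $V=V_{k+1}$ has dimension $k+1$. Strong monotonicity gives $|z_j|\le5/4$.

The map $U(z)=P_{k+1}G(z)-z$ is monotone on $V$. Its values at the iterates are $h_j=U(z_j)=G(z_j)-z_j$. For $i<j$ we have $z_j-z_i\in V_j$, and so
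$$\langle h_j-h_i,z_j-z_i\rangle\le(\tfrac14+\rho_i)|z_j-z_i|\le4\rho_i .$$

Take weights $0\le p_j\le1/(2k\rho_j)$ for $1\le j\le k$, and let $p_0=1-\sum_{j\ge1}p_j\ge0$. Put $h_p=\sum_jp_jh_j$ and $z_p=\sum_jp_jz_j$. Then
$$\sum_jp_j\langle h_j-h_p,z_j-z_p\rangle=\sum_{i<j}p_ip_j\langle h_j-h_i,z_j-z_i\rangle\le4\sum_ip_i\rho_i\le6 .\tag{16}$$

The points $h_p+sh_0$, with $0\le s\le\sqrt b$, fill a parallelepiped $\Pi\subset V$. Its edges are $\sqrt b\,h_0$ and $(h_j-h_0)/(2k\rho_j)$ for $1\le j\le k$. The $j$th of the latter lies in $V_{j+1}$, at distance at least $1/(4k)$ from $V_j$. Thus
$$\operatorname{vol}\Pi\ge\sqrt b\,(4k)^{-k}.$$

*Comparison of volumes.* The strongly monotone map $U+b$ is a diffeomorphism of $V$. Suppose that $U(z)+bz=h_p+sh_0$. Monotonicity and (16) give
$$0\le\sum_jp_j\langle U(z)-h_j,z-z_j\rangle\le\langle sh_0-bz,z-z_p\rangle+6 .$$
Since $|z_p|\le5/4$, the number $X=\sqrt b\,|z|$ satisfies $X^2\le2X+7$, so $X<4$. The preimage of $\Pi$ therefore lies in a cube of side $8/\sqrt b$.

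Compression to $V$ does not increase singular values. Hence the Jacobian determinant of $U+b$ is at most $(2b)^{k+1}(L/b)^r$. The change of variables formula gives
$$\sqrt b\,(4k)^{-k}\le(16\sqrt b)^{k+1}(L/b)^r .$$
It follows that
$$1\le16\,(64k\sqrt b)^k(L/b)^r\le2^{4-k}(L/b)^r\le\tfrac12 ,$$
a contradiction. So the procedure stops within $k$ steps. ∎

*Proof of Theorem 7.1.* Apply Lemma 7.2 with $b=b_m$. Take for $\sigma$ the smallest power of two not below $\max\{2\beta_m,(128k)^2b_m\}$. Then $\sigma/\beta_m=\mathcal O(k^2)$, so Lemma 5.2 gives a $\beta_m$-solver of cost $\mathcal O(k^6)$. The outliers affect neither the gaps nor the lower bound $a_1$. The rest of the proof of Theorem 6.1 therefore applies unchanged. ∎

## 8 Conclusion

We have determined the deterministic complexity of smooth convex and convex-concave problems whose spectra lie in a fixed number of clusters. It agrees with the complexity of quadratic problems, although no invariant decomposition is assumed. The reason is that, inside a gap, the reflected resolvent is a global near-isometry, and its deviations from linearity are summable over the scales of the gap.

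The results concern unconstrained Euclidean problems with known clusters. The absolute constants in our proofs are very large, and we make no claim about practical performance. We do not know whether the exponent 2 in case (G) is optimal, and we have not optimized the exponent 6 in Theorem 7.1.

## Appendix A. A Resisting Oracle

The following lemma is essentially due to Nemirovsky [19].

**Lemma A.1.** *Let $K\subset\mathbb R\setminus\{0\}$ be compact. Consider a deterministic method that is given $c$ and makes $N$ products with $A$. There are $c$ and a symmetric $A$, with spectrum in $K$ and $|A^{-1}c|=1$, for which the output $x$ satisfies $|x-A^{-1}c|\ge E_{2N+2}(K)$.*

*Proof.* Let $n=2N+2$. By the minimax theorem and Carathéodory's theorem, there is a finitely supported probability measure $\omega$ on $K$ such that $\int p^2\,d\omega\ge E_n(K)^2$ whenever $\deg p\le n$ and $p(0)=1$.

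Let $A_0$ be the diagonal matrix of its atoms. Let $x^*$ be the vector of square roots of their masses, and put $c=A_0x^*$. Define $\mathcal K_j=\operatorname{span}\{c,\dots,A_0^{j-1}c\}$. Then $\operatorname{dist}(x^*,\mathcal K_n)\ge E_n(K)$.

We construct an orthogonal matrix $O$ with $Oc=c$ such that, for $A=O^\top A_0O$, the $j$th query $q_j$ satisfies $Oq_j\in\mathcal K_{2j}$. Suppose that this holds for $j\le k$. Choose an orthogonal $O'$ that fixes $\mathcal K_{2k+1}$ pointwise and maps $Oq_{k+1}$ into $\mathcal K_{2k+2}$. Replacing $O$ by $O'O$ leaves the first $k$ answers unchanged, and hence also $q_{k+1}$.

Treat the output as query $N+1$. Then $Ox\in\mathcal K_n$, while $OA^{-1}c=x^*$. ∎

## Appendix B. Everywhere vs. Almost Everywhere: An Illustrative Example

The Moreau envelope of the classical hard function of [20], used also in [11], shows that continuity of $DF$ cannot be dropped.

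**Proposition B.1.** *Let $N\ge1$ and $\kappa\ge8N^2$. For every deterministic method that starts at $0$ and evaluates $N$ gradients, there is a convex function $f$ with Lipschitz gradient such that $\nabla^2f$ has spectrum in $\{1,\kappa\}$ almost everywhere, and the output satisfies $|z-z^*|>|z^*|/2$.*

*Proof.* Let $n=2N$ and $c=(1,\dots,n)^\top$. Let $V$ have orthonormal columns $v_1,\dots,v_n\in\mathbb R^{3N+1}$. With $\Delta_n$ the unit simplex, define
$$f(z)=\tfrac12|z|^2+\max_{p\in\Delta_n}\Big\{\langle Vp,z\rangle-\frac{\langle c,p\rangle+|p|^2/2}{\kappa-1}\Big\}.$$
Then $\nabla f(z)=z+Vp(z)$, where $p(z)$ is the projection of $(\kappa-1)V^\top z-c$ onto $\Delta_n$. The Jacobian of a projection onto a polyhedron is almost everywhere an orthogonal projection. This gives the stated spectrum.

For $k\le N$, choose $v_k$ after the $k$th query, orthogonal to all queries so far. Choose the remaining columns orthogonal to all queries and to the output. At the $k$th query, we have $p_j=(-j-s)_+$ for $j\ge k$, with a common threshold $s$. Since $p_k\le1$, it follows that $p_j=0$ for $j>k$. So each answer depends only on columns already chosen.

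The minimizer is $z^*=-Vp^*$, where $p^*$ minimizes $\kappa|p|^2/2+\langle c,p\rangle$ on $\Delta_n$. Explicitly,
$$p_j^*=\frac1n+\frac{(n+1)/2-j}\kappa,\qquad\Big|p_j^*-\frac1n\Big|\le\frac1{4n}.$$
Thus $|z^*|^2\le17/(16n)$. The output is orthogonal to the last $N$ columns, so
$$|z-z^*|^2\ge\frac9{32n}>\frac{|z^*|^2}4 .\qquad∎$$
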